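# Continuation Saves One Dimension in Worst-Case Annealing of Finely Quantized Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many sweeps single-voxel Metropolis annealing needs to bring the expected energy per voxel within $\varepsilon$ of its minimum. The energy has bounded, finite-range interactions on a $d$-dimensional lattice with $L$ gray levels. We first prove that $L^{O(\varepsilon^{-d})}$ sweeps of simulated annealing suffice, whatever the size of the lattice. We then show that this exponent is sharp once $L$ exceeds a fixed power of $1/\varepsilon$: on an explicit least-squares denoising problem with a nearest-neighbor Potts prior, every monotone cooling schedule needs $L^{\Omega(\varepsilon^{-d})}$ sweeps from a random start. Finally, for $d\ge2$, we construct a stochastic continuation algorithm with the same states and the same moves that needs only $L^{O(\varepsilon^{-(d-1)})}$ sweeps on every instance. Its energy path is based on nested dissection. Under the randomized gap exponential time hypothesis, no algorithm improves the order of this last exponent. The upper bound for simulated annealing extends, with a polynomial factor, to sufficiently noisy projection data.

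**Index Terms**—Continuation methods, convergence rates, Markov random fields, Potts model, simulated annealing.

## I. INTRODUCTION

The problem considered here is the minimization of a cost function over images $x\in\Lambda^V$, where $V$ is a $d$-dimensional lattice of $N$ voxels and $\Lambda$ is a set of $L$ gray levels. The leading example is

$$U(x)=\lambda\sum_{v\sim w}\mathbb 1\{x_v\ne x_w\}+\|Hx-y\|_2^2, \tag{1}$$

which combines the Potts prior with a linear observation model. Simulated annealing (SA) has been applied to such energies since [2]. In [1], Robini, Lachal, and Magnin let the energy change during the run and called the resulting method stochastic continuation (SC). In their experiments, $10^4$ sweeps of SC did better than $5\cdot10^5$ sweeps of SA.

The available convergence theory does not explain observations of this kind. The results of [2]–[4] concern a fixed state space and a horizon tending to infinity, with constants that depend on the lattice. In that limit, the guarantee proved for SC in [1], and extended in [5], has the same exponent as the one for SA. Two questions therefore remain. What does annealing achieve in a number of sweeps that does not grow with the image? And can a time-dependent energy provably achieve more?

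Earlier work gives partial answers. Huse and Fisher [6] argued heuristically that the residual energy of a disordered system decays as a power of the logarithm of the cooling time. Rigorous lower bounds for SA are known for matchings [7] and independent sets [8]. Tempering and annealing have been analyzed as samplers for mean-field Potts models [9], [10]. Gains from modifying the energy or the temperature control have been proved for particular models [11], [12], and graduated optimization is known to converge under structural assumptions [13]. Outside annealing, decomposition into blocks gives approximation schemes for lattice problems [14], [15], but these schemes optimize whole blocks at a time. We know of no earlier matching bounds for single-voxel annealing that are uniform in the lattice size.

Our first contribution is to determine the worst-case speed of SA for fine quantization. For every bounded finite-range energy, accuracy $\varepsilon$ per voxel is reached in $L^{O(\varepsilon^{-d})}$ sweeps. When $L$ is at least a fixed power of $1/\varepsilon$, a matching lower bound holds for (1) with $H$ the identity. It holds even if the cooling schedule is designed for that instance.

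Our second contribution is to show that continuation lowers the exponent from $\varepsilon^{-d}$ to $\varepsilon^{-(d-1)}$ when $d\ge2$. The chain keeps no memory beyond the current image, and its energy path is given by one rule for all instances. Under a standard complexity hypothesis, no algorithm has an exponent of smaller order. Our path is not the nonconvexity path of [1], and we make no claim about the speed of that path.

Section II contains the general upper bounds and the conditional optimality of SC. Section III treats the energy (1), including the lower bound for SA. Section IV concludes, and the proofs are in the appendices.

## II. ANNEALING ON LARGE LATTICES

Let $V=\{1,\dots,n\}^d$, $N=n^d$, and $|\Lambda|=L\ge2$. Fix an integer $r\ge1$ and a number $J\ge1$. The *window* of a voxel $v$ is the set of voxels within sup-distance $r$ of $v$. We call $U$ *local* if

$$U(x)=\sum_{v\in V}u_v(x),\qquad 0\le u_v\le J, \tag{2}$$

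where $u_v$ depends only on the labels in the window of $v$. This covers denoising, segmentation, and deblurring with a kernel of bounded support, provided that the potentials are bounded. The *residual energy* is

$$\mathcal R(x)=\frac{U(x)-U_{\min}}{N}.$$

Throughout, $0<\varepsilon\le1/2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$, $r$, and $J$.

All the algorithms use the communication mechanism of [1, eq. (19)]. At step $k$, a voxel and a label are drawn uniformly and independently. Assigning the label to the voxel turns the current image $x$ into a candidate $x'$, which is accepted with probability

$$\exp\big(-\beta_k(U_k(x')-U_k(x))^+\big). \tag{3}$$

A *cooling schedule* is a deterministic nondecreasing sequence $\beta_k>0$, and a *sweep* is $N$ steps. The chain $(X_k)$ is an SA algorithm if $U_k=U$ for all $k$. In our SC algorithm, $U_k$ varies at first and equals $U$ from some step on.

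### A. Simulated Annealing

The following theorem is proved in Appendix I.

**Theorem 1:** Let $U$ be local and set $\beta_*=16\,\varepsilon^{-1}\ln L$. Suppose that the cooling schedule spends at least $L^{C\varepsilon^{-d}}$ sweeps in $[\beta_*,2\beta_*]$. Then, from any initial state, SA satisfies $\mathbb E\,\mathcal R(X_k)\le\varepsilon$ at the end of these sweeps and at every later step.

In particular, suppose that $\beta$ is a suitable multiple of $(\ln L)^{1-1/d}(\ln(t+1))^{1/d}$ during sweep $t$. Applying the theorem to the second half of the run shows that, after $t\ge2$ sweeps,

$$\mathbb E\,\mathcal R\le C\left(\frac{\ln L}{\ln t}\right)^{1/d}$$

on every lattice.

The proof combines three known ideas. Slow dissipation of free energy forces local equilibrium [16], [17]. The relaxation time of a block is controlled by its cross-section [18]. An image that is nearly optimal on each block is nearly optimal overall [14], [15].

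### B. Stochastic Continuation

The exponent in Theorem 1 is the product of an inverse temperature of order $\varepsilon^{-1}\ln L$ and an energy barrier of order $\varepsilon^{-(d-1)}$. We now construct a path that removes one factor $\varepsilon^{-1}$.

Its geometry is nested dissection [19], traversed as in recursive conditioning [20]. That procedure stores the best value found at each level, which a Metropolis chain cannot do. We replace the stored value by a threshold that increases with time. Modifying an energy above a threshold is related to the distortions studied in [11], [21], and [22].

Set $\ell_j=2r(2^j-1)$. A cube of *level* $j\ge1$ has side $\ell_j$. Its *separator* is the union of its $d$ central slabs of thickness $2r$. Removing the separator leaves $2^d$ cubes of level $j-1$, called its *children*. Cubes of level zero are empty. No window meets two children of the same cube.

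Let $p$ be the least integer with $\ell_p\ge8drJ/\varepsilon$. Starting from a corner, cover $V$ with disjoint cubes of level $p$, called *blocks*. Sites outside $V$ are ignored. Discard each term $u_v$ whose window meets two blocks. For a cube $A$ of level $j$ in the dissection, put

$$E_A(x)=\sum_v\big\lfloor 4u_v(x)/\varepsilon\big\rfloor,$$

where the sum is over the retained terms whose windows meet $A$. This is an integer between $0$ and $h_j:=\lceil4J/\varepsilon\rceil(\ell_j+2r)^d$.

We attach to $A$ a list of energies $F_A^1,\dots,F_A^{t_j}$, with the conventions $t_0=0$ and $F_A^0=0$. The list is indexed, in lexicographic order, by the triples $(\theta,\omega,i)$ in which

- $\theta\in\{0,\dots,h_j\}$ is a threshold;
- $\omega$ is a labeling of the separator $S$ of the full cube;
- $i\in\{0,\dots,t_{j-1}\}$.

The energy with index $(\theta,\omega,i)$ is

$$F_A(x)=\begin{cases}E_A(x),&\text{if }E_A(x)\le\theta,\\[1mm] h_j+1+M_j\,\big|\{v\in S\cap V:x_v\ne\omega_v\}\big|+\displaystyle\sum_{A'\text{ child of }A}F_{A'}^i(x),&\text{otherwise.}\end{cases} \tag{4}$$

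Here $M_1=1$ and $M_{j+1}=1+2^d\big(h_j+M_j(\ell_j^d+1)\big)$. By induction, the sum over the children in (4) lies in $[0,M_j-1]$.

The next proposition, proved in Appendix II, shows that descent along this list is exact.

**Proposition 1:** Fix the labels outside $A$ on which $E_A$ depends. Run $t_j$ successive stages of single-voxel proposals in $A$. In stage $i$, accept a proposal if and only if it does not increase $F_A^i$. Suppose that every voxel–label pair is proposed in every stage. Then the final state minimizes $E_A$, whatever the initial state.

Our SC algorithm uses the energy $\sum_{B}F_B^i$, summed over the blocks, for $s$ sweeps, successively for $i=1,\dots,t_p$. It then uses $U$.

**Theorem 2:** There is an integer $s$, depending only on $\varepsilon,L,d,r,J$, with the following property. For every local $U$, every initial state, and every cooling schedule with $\beta_1\ge C\varepsilon^{-d}\ln L$, this SC algorithm satisfies $\mathbb E\,\mathcal R(X_k)\le\varepsilon$ after $T=st_p$ sweeps and at every later step. Moreover,

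$$\ln T\le\begin{cases}C\,\varepsilon^{-(d-1)}\ln L,&d\ge2,\\ C\ln(1/\varepsilon)\ln(L/\varepsilon),&d=1.\end{cases}$$

The proof is in Appendix III.

*Remarks:*

1) A path allowed to depend arbitrarily on the instance could simply encode a minimizer. In (4), the instance enters only through the values $u_v(x)$ at the image being evaluated. One step costs a number of arithmetic operations and evaluations of the $u_v$ that is polynomial in $1/\varepsilon$.

2) Give each stage its own temperature and interpolate the energies linearly in $\beta$. This yields a continuous family $(U_\beta)$ that equals $U$ for large $\beta$. The algorithm is therefore an SC algorithm in the sense of [1], and it satisfies the hypotheses of [1, Th. 1].

To state the optimality of Theorem 2, we use the randomized gap exponential time hypothesis (Gap-ETH) [23], [24] in bounded-occurrence form. It asserts that there are constants $D,\gamma,\delta>0$ such that the following holds for 3-CNF formulas with $M$ variables, each occurring at most $D$ times. No randomized algorithm running in time $2^{\delta M}$ distinguishes, with success probability $2/3$, satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

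**Proposition 2:** Let $d\ge2$ and assume Gap-ETH. There is $c>0$, depending on $d,D,\gamma,\delta$, such that the following holds for every sufficiently small fixed $\varepsilon$. No randomized algorithm achieves $\mathbb E\,\mathcal R\le\varepsilon$ in time $O(L^{c\varepsilon^{-(d-1)}})$, as $L\to\infty$, for all local energies with $r=1$ and $J=d+1$ on a lattice of side $\Theta(1/\varepsilon)$.

The proof, in Appendix IV, is a routing reduction of the type used in [25] and [26].

## III. APPLICATION TO PIECEWISE CONSTANT RECONSTRUCTION

### A. Denoising With the Potts Prior

Let $\Lambda$ consist of $L$ equally spaced points of $[-1,1]$, including both endpoints. Consider

$$U(x)=\sum_{v\in V}(x_v-y_v)^2+\lambda\sum_{v\sim w}\mathbb 1\{x_v\ne x_w\},\qquad y_v=(-1)^{v_1+\dots+v_d},\quad\lambda=\frac{1+4\varepsilon}{d}, \tag{5}$$

where the second sum is over unordered nearest-neighbor pairs. For $\varepsilon\le1/4$, this energy is local with $r=1$ and $J=6$.

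The data form a fine texture, and $\lambda$ is slightly above the value at which it pays to erase that texture. A constant region lowers the energy only when it contains at least of the order of $\varepsilon^{-d}$ voxels. Until then, each voxel that joins it gives up an entropy of order $\ln L$. Appendix V shows that no cooling schedule avoids this cost, however fast or slow it is.

**Theorem 3:** There are $c,\varepsilon_0>0$, depending only on $d$, such that the following holds whenever $\varepsilon\le\varepsilon_0$, $n\ge1/\varepsilon$, and $L\ge N^{20}$. Run SA on (5) with any cooling schedule, starting from a uniformly random image or from the data $y$. With probability at least $1-L^{-1/20}$, we have $\mathcal R(X_k)\ge2\varepsilon$ throughout the first $L^{c\varepsilon^{-d}}$ sweeps.

Fix $r\ge1$ and $J\ge6$. Let $T_{\rm SA}(\varepsilon,L)$ be the least number of sweeps such that, for every lattice and every local energy, some cooling schedule makes SA reach $\mathbb E\,\mathcal R\le\varepsilon$ from a uniformly random start. Let $T_{\rm SC}(\varepsilon,L)$ be the number of sweeps in Theorem 2. Taking $n=\lceil1/\varepsilon\rceil$ in Theorem 3 and using Theorems 1 and 2 gives our main conclusion.

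**Corollary 1:** If $d\ge2$, $\varepsilon\le\varepsilon_0$, and $L\ge(2/\varepsilon)^{20d}$, then

$$L^{c\varepsilon^{-d}}\le T_{\rm SA}(\varepsilon,L)\le L^{C\varepsilon^{-d}}\qquad\text{and}\qquad T_{\rm SC}(\varepsilon,L)\le L^{C\varepsilon^{-(d-1)}}.$$

*Remarks:*

1) For $n=\lceil1/\varepsilon\rceil$, SA needs $L^{cN}$ steps on (5), which is a fixed power of the number of images. For $d=1$ and $L=N^{20}$, SA needs exponential time and SC needs only quasi-polynomial time.

2) The lower bound persists on arbitrarily large lattices. Tile the lattice with copies of (5) of side $\lceil1/\varepsilon\rceil$, with no bonds between copies. Given the sequence of copies in which the updates fall, each copy runs SA with some cooling schedule. With probability at least $3/4$, it receives at most four times its expected number of updates. After decreasing $c$, the expected residual energy is thus at least $\frac34(1-L^{-1/20})\,2\varepsilon>\varepsilon$.

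3) Theorem 3 concerns the rule (3) with $U_k=U$ and a monotone schedule. It does not cover reheating, distorted energies, or other proposal mechanisms.

### B. Reconstruction From Projections

Line integrals couple distant voxels, so the energy studied in [1] is not local. Convexity of the data term can take the place of locality in Theorem 1.

**Proposition 3:** Let $\Lambda\subset[-1,1]$ and $U(x)=U_{\rm loc}(x)+\|Hx-y\|_2^2$, where $U_{\rm loc}$ is local. Assume that every column of $H$ has squared norm at most $c\,\varepsilon^{d+1}$. Let $G\ge1$ bound the change in $U$ caused by modifying one voxel. Then Theorem 1 holds with $G^2L^{C\varepsilon^{-d}}$ sweeps in place of $L^{C\varepsilon^{-d}}$.

Consider $K$ projections with noise variance $\sigma^2$, and let $H$ and $y$ include the factor $1/\sigma$. Suppose that each voxel contributes bounded weights to $O(K)$ rays, that each ray meets $O(n)$ voxels, and that the measurements are $O(n)$. The column condition then holds if $\sigma^2$ is a large enough multiple of $K\varepsilon^{-(d+1)}$, and $G=O(1+Kn/\sigma^2)$. For fixed $\varepsilon$ and $L$, the number of sweeps is $O(n^2)$. It is bounded independently of $n$ when $\sigma^2\ge Kn$.

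## IV. CONCLUSION

For bounded finite-range energies in dimension $d\ge2$ with finely quantized labels, we have determined the worst-case exponent of SA and shown that SC lowers it by one dimension. Under Gap-ETH, no further reduction in order is possible. The advantage of a time-dependent energy, which the fixed-lattice analysis of [1] does not detect, thus appears in bounds that are uniform in the lattice size.

These are statements about energy, and the constants are too large for practical use. Three questions remain open here: whether the lower bound holds for a fixed number of labels, whether a monotone path of pair potentials can attain the rate of Theorem 2, and whether Theorem 2 extends to projection data.

## APPENDIX I
## PROOF OF THEOREM 1 AND PROPOSITION 3

Theorem 1 is the case without a quadratic term, where $G\le(2r+1)^dJ$. Let $\delta$ bound the squared column norms of $H$. Starting from a corner, partition $V$ into boxes $B$ of side $\ell=\lceil C_1/\varepsilon\rceil$, truncated at the boundary. Define

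$$g_B(x)=U(x)-\min\{U(x'):x'=x\text{ outside }B\}\in[0,G|B|].$$

*1) From Blocks to the Lattice:* Let $x^*$ minimize $U$, and let $x^B$ equal $x^*$ on $B$ and $x$ elsewhere. If the window of $v$ lies in one box, then

$$\sum_B\big(u_v(x)-u_v(x^B)\big)=u_v(x)-u_v(x^*).$$

There are at most $2drN/\ell$ other voxels, and for each of them the two sides differ by at most $C$.

For the quadratic term $Q$, put $w=x^*-x$ and let $w_B$ be its restriction to $B$. Expanding the squares gives

$$\sum_B\big(Q(x)-Q(x^B)\big)=Q(x)-Q(x^*)+\|Hw\|^2-\sum_B\|Hw_B\|^2,$$

and $\sum_B\|Hw_B\|^2\le4\delta\ell^dN$. Choose $C_1$ large, and then the constant in the column condition small. Since $g_B(x)\ge U(x)-U(x^B)$, we obtain

$$U(x)-U_{\min}\le\sum_Bg_B(x)+\varepsilon N/4. \tag{6}$$

*2) Relaxation in a Block:* Let $\pi\propto e^{-\beta U}$. Write $\Pi_B$ for conditional expectation under $\pi$ given the labels outside $B$, and $\Pi_v$ when $B=\{v\}$. We claim that every function $f$ satisfies

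$$\pi\big[(f-\Pi_Bf)^2\big]\le\kappa\sum_{v\in B}\pi\big[(f-\Pi_vf)^2\big],\qquad\kappa=2\ell^de^{C\beta\ell^{d-1}}. \tag{7}$$

Fix the labels outside $B$, and let $\mu$ be the conditional law on $\Lambda^B$. List the voxels $v_1,v_2,\dots$ of $B$ lexicographically. Given $x,x'\in\Lambda^B$, let $z^i$ equal $x'$ on the first $i$ voxels and $x$ on the others. Let $\bar z^i$ be the opposite mixture.

In $U(z^i)+U(\bar z^i)-U(x)-U(x')$, a local term cancels unless its window meets both parts of $B$. At most $C\ell^{d-1}$ windows do so. The quadratic term contributes at most $8\delta\ell^{2d}\le C\ell^{d-1}$. Hence

$$\mu(x)\mu(x')\le e^{C\beta\ell^{d-1}}\mu(z^i)\mu(\bar z^i).$$

Put $f_v=f-\Pi_vf$. Since $z^{i-1}$ and $z^i$ agree outside $v_i$,

$$(f(x)-f(x'))^2\le2|B|\sum_i\big(f_{v_i}(z^{i-1})^2+f_{v_i}(z^i)^2\big).$$

Multiply by $\mu(x)\mu(x')/2$ and sum over $x,x'$. Each map $(x,x')\mapsto(z^i,\bar z^i)$ is a bijection, so $\operatorname{Var}_\mu f\le\kappa\sum_{v\in B}\mu[f_v^2]$. Averaging over the exterior labels proves (7).

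Now let $\rho$ be any law on images. Set $f=(\rho/\pi)^{1/2}$ and $\mathcal D_\beta(\rho)=\sum_v\pi[f_v^2]$. The Gibbs variational principle gives $\Pi_Bg_B\le|B|\ln L/\beta$. Also,

$$f^2\le2(\Pi_Bf)^2+2(f-\Pi_Bf)^2,\qquad\pi[(\Pi_Bf)^2]\le1.$$

Together with (7), these yield

$$\sum_B\rho[g_B]\le\frac{2N\ln L}{\beta}+2G\ell^d\kappa\,\mathcal D_\beta(\rho). \tag{8}$$

*3) Dissipation:* Define

$$\Phi_\beta(\rho)=\rho[U]+\beta^{-1}\mathrm{KL}(\rho\,\|\,\text{uniform}).$$

This quantity is nonincreasing in $\beta$ and lies between $\rho[U]$ and $\rho[U]+N\ln L/\beta$. It differs from $\beta^{-1}\mathrm{KL}(\rho\|\pi)$ by a term independent of $\rho$.

Let $\pi_v$ be the conditional law at $v$. The Metropolis kernel $P_v$ at that voxel satisfies

$$P_v(a,b)\ge L^{-1}\min\{1,\pi_v(b)/\pi_v(a)\}\ge\pi_v(b)/L.$$

Thus $P_v$ is a mixture of $\Pi_v$, with weight $1/L$, and another kernel that preserves $\pi$.

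By the chain rule, $\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\rho\Pi_v\|\pi)$ is the average of the conditional entropy functional $\operatorname{Ent}_{\pi_v}(f^2)$. This is at least $\pi[f_v^2]$, because $\operatorname{Ent}(f^2)\ge\operatorname{Var}(f)$ for $f\ge0$. Let $\rho_k$ be the law of $X_k$. Convexity of relative entropy and the data processing inequality give

$$\Phi_{\beta_k}(\rho_k)\le\Phi_{\beta_k}(\rho_{k-1})-\frac{\mathcal D_{\beta_k}(\rho_{k-1})}{\beta_kNL}. \tag{9}$$

In particular, for $k\ge j$,

$$\mathbb E\,U(X_k)\le\mathbb E\,U(X_{j-1})+N\ln L/\beta_j. \tag{10}$$

During $T$ sweeps in $[\beta_*,2\beta_*]$, the total decrease of $\Phi$ is at most $2GN$. By (9), some step $j$ in these sweeps has

$$\mathcal D_{\beta_j}(\rho_{j-1})\le4G\beta_*LN/T.$$

In this range of $\beta$, we have $\kappa\le L^{C\varepsilon^{-d}}$. Hence, if $T\ge G^2L^{C\varepsilon^{-d}}$ with a larger $C$, each term on the right of (8) is at most $\varepsilon N/8$. Then (6) gives $\mathbb E\,\mathcal R(X_{j-1})\le\varepsilon/2$, and (10) completes the proof. ∎

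## APPENDIX II
## PROOF OF PROPOSITION 1

We use induction on the level. There is nothing to prove at level zero.

Let $\theta^*$ be the minimum of $E_A$ for the given exterior labels. When $\theta\ge\theta^*$, the energy (4) equals $\theta^*$ at minimizers of $E_A$ and is larger elsewhere. Since $\theta$ never decreases along the list, the chain cannot leave the set of minimizers from that point on.

Let $\omega^*$ agree on the separator with some minimizer. Consider the stages $(\theta^*,\omega^*,i)$, $0\le i\le t_{j-1}$. It suffices to show that a minimizer is visited during these stages.

Suppose that none is. Then none is proposed, since such a proposal would be accepted. Every acceptance decision in these stages therefore uses the second line of (4).

In stage $i=0$, each separator voxel is offered its label in $\omega^*$. It accepts this label and keeps it. In later stages, changing it would add $M_j$ to the second term of (4) and remove at most $M_j-1$ from the third. The separator therefore stays equal to $\omega^*$.

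No window meets two children. A move in a child $A'$ is thus accepted exactly when it does not increase $F_{A'}^i$, and the exterior labels relevant to $A'$ are fixed. By induction, each child ends at a minimizer of $E_{A'}$.

Finally, $E_A-\sum_{A'}E_{A'}$ depends only on the separator and the exterior. The final state therefore minimizes $E_A$ subject to the separator being $\omega^*$. Its energy is $\theta^*$, which is a contradiction. ∎

## APPENDIX III
## PROOF OF THEOREM 2

A separator of level $j$ has at most $2dr\ell_j^{d-1}$ sites. Hence

$$1+t_j\le2(h_j+1)\,L^{2dr\ell_j^{d-1}}(1+t_{j-1}).$$

Since $\ell_p\le C/\varepsilon$, it follows that

$$\ln t_p\le C\ln^2(1/\varepsilon)+C\ln L\sum_{j=1}^p\ell_j^{d-1}.$$

The sum is at most $C\varepsilon^{-(d-1)}$ for $d\ge2$, and at most $C\ln(1/\varepsilon)$ for $d=1$. Set

$$\zeta=\frac{\varepsilon}{8J},\qquad s=\big\lceil L\ln(\ell_p^dLt_p/\zeta)\big\rceil.$$

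Then $T=st_p$ satisfies the stated bound.

Fix a block $B$. A given voxel–label pair is missed in a given stage with probability at most $e^{-s/L}$. So, with probability at least $1-\zeta$, every pair in $B$ is proposed in every stage.

The expected number of proposals in $B$ is at most $\ell_p^dT$. The energies are integers, so an uphill proposal is accepted with probability at most $e^{-\beta_1}$. By the assumption on $\beta_1$, the probability of any uphill move in $B$ is at most $\zeta$.

The energy $F_B^i$ depends only on the labels in $B$. Proposition 1 therefore shows that $B$ ends at a minimizer of $E_B$ with probability at least $1-2\zeta$. In all cases, $\frac\varepsilon4E_B\le J|B|$.

Rounding changes the energy by at most $\varepsilon N/4$. The discarded terms total at most $2drJN/\ell_p\le\varepsilon N/4$. Thus

$$\frac\varepsilon4\sum_BE_B\le U\le\frac\varepsilon4\sum_BE_B+\frac{\varepsilon N}2.$$

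After $T$ sweeps, we obtain $\mathbb E\,\mathcal R\le\varepsilon/2+2\zeta J=3\varepsilon/4$. From then on the chain is an SA chain with $\beta\ge4\varepsilon^{-1}\ln L$. By (10), its expected residual energy never exceeds $\varepsilon$. ∎

## APPENDIX IV
## PROOF OF PROPOSITION 2

Set $c_1=\gamma/(16dD)$ and $n=\lfloor c_1/\varepsilon\rfloor$. Place the variables and clauses of a formula at independent uniform voxels of $V$. For each occurrence of a variable in a clause, join their two voxels by a *wire*, namely the lattice path that adjusts the coordinates one after another.

A wire meets a given voxel with probability at most $d/n^{d-1}$. There are at most $DM$ wires, and each is independent of all but at most $D+2$ others. By Chebyshev's inequality, with probability tending to one as $M\to\infty$, every voxel meets at most

$$w=2dDM/n^{d-1}$$

wires. Take $L=2^{\lceil w\rceil}$, and let a label specify one bit for each wire through its voxel.

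Charge one unit at a voxel if the wires of a variable placed there disagree, or if a clause placed there is violated by the bits on its wires. Charge one unit on a lattice edge if some wire along it has different bits at its two ends. This defines a local energy with $r=1$ and $J=d+1$. Its minimum is zero if the formula is satisfiable.

Given an image $x$, read each variable from one of its wires at its own voxel. A clause is satisfied unless one of its wires meets a charged voxel or edge. At most $wU(x)$ clauses are therefore violated.

For a satisfiable formula, an algorithm with $\mathbb E\,\mathcal R\le\varepsilon$ returns $U(x)\le4c_1n^{d-1}$ with probability at least $3/4$. The resulting assignment violates at most $\gamma M/2$ clauses, which distinguishes the two cases of Gap-ETH.

Writing down the unary and pair terms takes time $L^2\operatorname{poly}(M)$, which is at most $2^{\delta M/2}$ for small $\varepsilon$ and large $M$. For small $c$, we also have $L^{c\varepsilon^{-(d-1)}}\le2^{\delta M/2}$. This contradicts the hypothesis. ∎

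## APPENDIX V
## PROOF OF THEOREM 3

Constants in this appendix depend only on $d$. Taking $\varepsilon_0$ small makes $L\ge\varepsilon^{-20d}$ as large as needed. Subtracting a constant from (5), we work with

$$W(x)=W_0(x)-\lambda\,\big|\{v\sim w:x_v=x_w\}\big|,\qquad W_0(x)=\sum_v(x_v-y_v)^2.$$

Note that $W\le W_0\le4N$.

A *cluster* is a maximal connected set of voxels with the same label. A cluster $K$ with label $a$ and $e(K)$ internal edges contributes

$$w(K,a)=\sum_{v\in K}(a-y_v)^2-\lambda e(K)$$

to $W$.

**Lemma 1:** If $|K|\le((4d+2)\varepsilon)^{-d}$, then $w(K,a)\ge0$.

*Proof:* This is clear for singletons. Otherwise, let $n_1\le n_2$ be the sizes of the two parity classes of $K$, and put $\alpha=n_1/|K|$. Connectedness gives $n_2\le2dn_1$, so $1/(2d+1)\le\alpha\le1/2$.

Let $b_i=2dn_i-e(K)$. Then $b_1+b_2$ is the size of the edge boundary of $K$ in $\mathbb Z^d$, which is at least $2d|K|^{1-1/d}$ by the Loomis–Whitney inequality [27]. Minimizing over real $a$ gives

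$$\sum_{v\in K}(a-y_v)^2-\frac{e(K)}d\ge\frac{4n_1n_2}{|K|}-\frac{e(K)}d=\frac{(1-\alpha)b_1+\alpha b_2}{d}\ge\frac{2|K|^{1-1/d}}{2d+1}.$$

Since $e(K)\le d|K|$, the remaining part of $\lambda e(K)$ is at most $4\varepsilon|K|$. The claim follows. ∎

Let $\mathcal G_k$ be the set of images whose clusters all have at most $k$ voxels. Let $m$ be the largest integer with $2dm+1\le((4d+2)\varepsilon)^{-d}$. Then $c\varepsilon^{-d}\le m\le N$. One move from $\mathcal G_m$ leads into $\mathcal G_{2dm+1}$, where $W\ge0$ by Lemma 1.

On the other hand, the constant image whose label is closest to zero has

$$\frac WN\le1+\frac3{L-1}-(1+4\varepsilon)\Big(1-\frac1n\Big)\le-2\varepsilon.$$

Hence $\mathcal R\ge2\varepsilon$ on $\mathcal G_m$. It suffices to show that the chain stays in $\mathcal G_m$ for $T_0=\lfloor L^{m/8}\rfloor$ steps with the stated probability. It starts in $\mathcal G_1$, except with probability at most $dN/L$.

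*1) Splitting the Schedule:* Put $\bar\beta=10^3m\ln L$. Group the steps with $\beta_k<\bar\beta$ according to the value of $\lfloor N\beta_k\rfloor$. Because the schedule is monotone, this gives at most $CN^2\ln L$ time intervals, which we call *warm periods*. The remaining steps form one *cold period*.

Let $z(\beta)=\sum_{a\in\Lambda}e^{-\beta(a-1)^2}$. Counting the labels within $(1+\beta)^{-1/2}$ of $1$ gives

$$z(\beta)\ge\frac{L}{11\sqrt{1+\beta}}\ge L^{3/4}\qquad\text{for }\beta\le\bar\beta+1. \tag{11}$$

Suppose that a period starts in $\mathcal G_1$. Let $Y$ be the Metropolis chain for $W_0$ with the same starting state, proposals, and acceptance variables as $X$. The two chains agree and remain in $\mathcal G_1$ until a proposed label equals that of a neighbor. This has probability at most $2d/L$ per step. Set

$$\tau=\lceil2NL^{1/4}\ln L\rceil.$$

Except with probability $2d\tau/L$, the chains agree and stay in $\mathcal G_1$ for the first $\tau$ steps. This settles periods of length at most $\tau$.

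*2) A Longer Warm Period:* Let $z$ be the value of $z(\beta)$ at the upper end of the interval of length $1/N$ that defines the period.

We use the following observation twice. Suppose that an energy $u$ is at most $h$ and that a measure is bounded by $Ae^{-\beta u}$. For $\beta'\ge\beta$, it is then bounded by

$$Ae^{h(\beta'-\beta)}e^{-\beta'u}. \tag{12}$$

This bound survives any kernel that preserves $e^{-\beta'u}$, and any removal of mass.

Fix a voxel $v$, and put $u(a)=(a-y_v)^2\in[0,4]$ and $\mu_k=e^{-\beta_ku}/z(\beta_k)$. When $v$ is selected, the transition probability of $Y_v$ to $a$ is at least $e^{-\beta_ku(a)}/L$. The transition can therefore be represented as follows. With probability $z(\beta_k)/L\ge L^{-1/4}$, the voxel is *refreshed* by an independent sample from $\mu_k$. Otherwise, a kernel preserving $\mu_k$ is applied.

Every voxel is refreshed within $\tau$ steps, except with probability $NL^{-2}$. Condition on the selected voxels and on the refresh times. The coordinates of $Y$ are then independent. By (12), each refreshed coordinate has a law bounded by $e^{4/N}e^{-\beta u}/z$, where $\beta$ is the current inverse temperature.

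Since $W=W_0$ on $\mathcal G_1$, the law of $X$ after $\tau$ steps is at most $e^4z^{-N}e^{-\beta W}$, once we discard a mass of at most $2d\tau/L+NL^{-2}$.

Propagate the remaining mass, removing it after its first exit from $\mathcal G_m$. By (12) with $h=4N$, at each later step $k$ of the period its law before removal is at most

$$e^8z^{-N}e^{-\beta_kW}. \tag{13}$$

This law is supported in $\mathcal G_{2dm+1}$.

We sum (13) by first specifying the clusters of size at least two. Each singleton contributes at most $z(\beta_k)\le e^{4/N}z$. By Lemma 1, every other cluster contributes at most $L$. After division by $z^N$, and using (11), a nonsingleton cluster $K$ has weight at most

$$Lz^{-|K|}\le L^{-|K|/4}.$$

There are at most $N(2d)^{2j}$ connected sets of size $j$, since each can be encoded by a walk around a spanning tree. Put $q=4d^2L^{-1/4}\le L^{-1/8}$. The total weight of the connected sets of size at least $j$ is at most $2Nq^j$. Hence, for $j\ge2$, the mass of the images that have a cluster of size at least $j$ is at most

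$$e^{12}\cdot2Nq^j\exp(2Nq^2)\le CNq^j. \tag{14}$$

With $j=m+1$, this bounds the mass leaving $\mathcal G_m$ at any one step. With $j=2$, it bounds by $CNL^{-1/2}$ the remaining mass outside $\mathcal G_1$ at the end of the period.

*3) The Cold Period:* Let

$$\mathcal S=\{x:|x_v-y_v|\le1/4\text{ for all }v\}\subset\mathcal G_1.$$

Call a proposal at $v$ *good* if it lies within $1/6$ of $y_v$. This has probability at least $a_0=1/13$. Every voxel receives a good proposal in the first $\tau$ steps, except with probability $NL^{-2}$. After a good proposal, $(Y_v-y_v)^2\le1/36$, whether or not it is accepted.

Implement (3) by accepting when $\beta_k$ times the energy increase is at most an independent standard exponential variable $\xi$. Each visit to $v$ then raises $(Y_v-y_v)^2$ by at most $\xi/\bar\beta$. Note that $1/16-1/36>1/32$.

Fix a step and a voxel $v$, and sum over the number $i$ of visits to $v$ since its last good proposal. The probability that $v$ has received a good proposal and that $|Y_v-y_v|>1/4$ is at most

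$$\sum_{i\ge0}(1-a_0)^i\,\mathbb P\Big(\xi_1+\dots+\xi_i>\frac{\bar\beta}{32}\Big)\le e^{-a_0\bar\beta/64}\sum_{i\ge0}\Big(\frac{1-a_0}{1-a_0/2}\Big)^i\le26L^{-m}.$$

From a state in $\mathcal S$, adopting a neighbor's label raises $W_0$ by at least $(7/4)^2-(1/4)^2=3$. It raises $W$ by at least $3-2d\lambda\ge1/2$. Both chains reject such a proposal, except with probability $e^{-\bar\beta/2}\le L^{-m}$.

Consequently, $X=Y\in\mathcal G_1$ throughout the cold period, except with probability

$$2d\tau/L+NL^{-2}+27NT_0L^{-m}.$$

*4) Summation:* Apply these estimates to the periods in turn, using the Markov property at their deterministic starting times. The probability of leaving $\mathcal G_m$ within $T_0$ steps is at most

$$\frac{dN}L+CN^2\ln L\,\Big(\frac{\tau}{L}+NL^{-1/2}\Big)+CNT_0L^{-(m+1)/8}+27NT_0L^{-m}.$$

Since $N\le L^{1/20}$, this is at most $CL^{-3/40}\le L^{-1/20}$. Finally, $T_0/N\ge L^{c\varepsilon^{-d}}$. ∎
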